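# Beyond the replica formula: Finite-size expansions for rank-one matrix estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The replica symmetric formula gives the limit of the free energy $f_n$, or equivalently of the mutual information, in symmetric rank-one matrix estimation. We study how this limit is approached, for an arbitrary prior with bounded support. First, we compute the term of order $n^{-1/2}$ at *every* noise level. It is given by the expected maximum of an explicit Gaussian process indexed by the minimisers of the replica potential, and it is non-zero exactly at first order phase transitions. We also obtain the limit law of the log-likelihood ratio on the scale $\sqrt n$, and the limit of the minimum mean-square error at a transition and throughout its scaling window. Second, outside a countable set of noise levels, we prove that $f_n$ has an asymptotic expansion to *all orders* in $1/n$, with coefficients computed from a scalar Gaussian channel.

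## 1 Introduction

Interpolation and cavity arguments, first developed for mean-field spin glasses [1, 2], are now standard tools in high-dimensional Bayesian inference. Their basic application is the estimation of a rank-one matrix in Gaussian noise. The replica symmetric (RS) formula states that the free energy of this problem converges to the minimum of a potential of one real variable. After the binary case [3] and a general one-sided bound [4], it was proved in [5, 6]. Barbier and Macris [7, Theorem 1] derived it for all bounded priors by their adaptive interpolation method. Later work gave other proofs [8, 9] and extended the formula to general tensor models and to growing rank [10, 11, 12].

Much less is known beyond the leading order. The proof of El Alaoui and Krzakala [8] bounds the error by $n^{-1/2}$, up to logarithms. El Alaoui, Krzakala and Jordan [13] computed the term of order $1/n$ away from phase transitions. They also found the fluctuations of the likelihood ratio when the signal cannot be estimated; see [14] for a recent extension. For the closely related Sherrington–Kirkpatrick model, the fluctuations at the continuous transition were recently analysed in [15].

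These results leave out the *first order* transitions, where the potential has several minimisers. Such transitions are typical of sparse or strongly asymmetric priors [5, 6]. They are also the points excluded from the formula for the minimum mean-square error (MMSE) in [6]. Away from transitions, we know of no result for general priors beyond the order $1/n$.

This paper sharpens the theorem of [7] in both respects, for the same model and the same priors. Theorem 1 gives the term of order $n^{-1/2}$ at every noise level, with no assumption on the minimisers. In particular it shows that the exponent $1/2$ in the error bound cannot be improved. Theorem 2 gives the complete expansion in powers of $1/n$ whenever the minimiser is unique and non-degenerate.

The idea behind Theorem 1 is to run one interpolation for each minimiser, all on the same probability space. A small displacement along one path selects the corresponding phase. The mean-fields of the different paths are read from a single Brownian motion, so the Bayes rule also controls the overlaps *between* paths. This gives a joint central limit theorem for the phases. We then show that the original model selects the best phase sample by sample. For this we apply the adaptive argument of [7] to a random scaling limit of the free energy.

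Several ingredients come from earlier work. Interpolating a characteristic function goes back to Guerra and Toninelli [16] (see also [2]). Decomposing according to the overlap with the signal is the method of [8], and the Hamilton–Jacobi viewpoint is that of Mourrat [9]. Brownian mean-fields appear in an appendix of [7]. Theorem 2 iterates the cavity equations of [2, 13]; higher order overlap expansions for the high temperature Sherrington–Kirkpatrick model were obtained in [17]. Selection of a phase by a Gaussian vector is known for mean-field models whose disorder sits on the sites only [18].

Section 2 states the results and proves Theorem 1, and Section 3 proves Theorem 2. They use a comparison inequality and overlap estimates, which are proved independently in Sections 4 and 5.

## 2 The second order formula: Main ideas

Expectations over the signal and the noise are written $\mathbb E$, and posterior averages are written $\langle-\rangle$. The constants $C,c>0$ never depend on $n$.

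### 2.1 Rank-one matrix estimation: Model and main results

Let $S_1,\dots,S_n$ be i.i.d. with a law $P_0$ supported in $[-M,M]$, and assume $v:=\mathbb E[S^2]>0$. One observes
$$W_{ij}=\frac{S_iS_j}{\sqrt n}+\sqrt\Delta\,Z_{ij},\qquad 1\le i\le j\le n,$$
with independent standard Gaussian noise. Put $\lambda:=1/\Delta$. The partition function and the free energy are
$$\mathcal Z_n(\Delta):=\int P_0^{\otimes n}(d\mathbf x)\exp\Big\{\lambda\sum_{i\le j}\Big(\frac{W_{ij}x_ix_j}{\sqrt n}-\frac{x_i^2x_j^2}{2n}\Big)\Big\},\qquad f_n(\Delta):=-\frac1n\mathbb E\ln\mathcal Z_n(\Delta).$$
Every expansion of $f_n$ gives one for the mutual information, because
$$\frac{I(\mathbf S;\mathbf W)}n=f_n+\frac{v^2}{4\Delta}+\frac{2\mathbb E[S^4]-v^2}{4\Delta n}.$$
We also set $\mathrm{MMSE}_n(\Delta):=n^{-2}\,\mathbb E\|\mathbf{SS}^\intercal-\mathbb E[\mathbf{SS}^\intercal|\mathbf W]\|_F^2$.

The scalar channel is the process $Y(\gamma)=\gamma S+B(\gamma)$, where $S\sim P_0$ and $B$ is an independent Brownian motion. Let $\langle-\rangle_\gamma$ be the posterior average given $Y(\gamma)$, and define
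$$\ell(\gamma):=\ln\int P_0(dx)\,e^{xY(\gamma)-\gamma x^2/2},\qquad\psi(\gamma):=\mathbb E\,\ell(\gamma).$$
The RS potential, its minimum and its set of minimisers are
$$f_{\rm RS}(m):=\frac{\lambda m^2}4-\psi(\lambda m),\qquad f_*:=\min_{m\ge0}f_{\rm RS}(m),\qquad\mathcal A:=\operatorname*{argmin}_{m\ge0}f_{\rm RS}(m).$$
The theorem of [7] states that $f_n\to f_*$. The set $\mathcal A\subset[0,M^2]$ is compact and at most countable, and each $q\in\mathcal A$ satisfies $q=\mathbb E[\langle x\rangle_{\lambda q}^2]$ (Appendix A). For $q,q'\in\mathcal A$ define
$$\mathcal K(q,q'):=\operatorname{Cov}\big(\ell(\lambda q),\ell(\lambda q')\big)-\frac\lambda2\min(q,q')^2 .$$

**Theorem 1 (Second order RS formula at every noise level).** *Fix $\Delta>0$. The kernel $\mathcal K$ is the covariance of a centred Gaussian process $(G(q))_{q\in\mathcal A}$, and*
$$\mathbb E\big[(G(q)-G(q'))^2\big]\ge\frac{(q^2-q'^2)^2}{2\Delta v^2}.\tag{1}$$
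*Fix $a\in\mathbb R$ and let $\Delta_n^{-1}=\Delta^{-1}+a/\sqrt n$. Almost surely, $G(q)+aq^2/4$ has a unique maximiser $q_a\in\mathcal A$. As $n\to\infty$,*
$$\frac{\ln\mathcal Z_n(\Delta_n)+nf_*}{\sqrt n}\longrightarrow\max_{q\in\mathcal A}\Big\{G(q)+\frac{aq^2}4\Big\}\quad\text{in law},\tag{2}$$
$$f_n(\Delta_n)=f_*-\frac1{\sqrt n}\,\mathbb E\max_{q\in\mathcal A}\Big\{G(q)+\frac{aq^2}4\Big\}+o(n^{-1/2}),\tag{3}$$
$$\mathrm{MMSE}_n(\Delta_n)\longrightarrow v^2-\mathbb E[q_a^2].\tag{4}$$

**Remark 1 (First order transitions).** Take $a=0$. By (1), the coefficient of $n^{-1/2}$ in (3) is non-zero if and only if $\mathcal A$ has at least two points. Suppose $\mathcal A=\{q_-,q_+\}$ with $q_-<q_+$, and put
$$\sigma^2:=\operatorname{Var}\big(\ell(\lambda q_+)-\ell(\lambda q_-)\big)-\frac{q_+^2-q_-^2}{2\Delta}>0.$$
Then
$$f_n(\Delta)=f_*-\frac{\sigma}{\sqrt{2\pi n}}+o(n^{-1/2}),\qquad\mathrm{MMSE}_n(\Delta)\to v^2-\frac{q_-^2+q_+^2}2 .$$
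So at the transition the MMSE converges to the midpoint of its jump. For general $a$, the weight of $q_+$ in (4) is the standard normal distribution function evaluated at $a(q_+^2-q_-^2)/(4\sigma)$.

When $\mathcal A=\{q\}$, define, with scalar brackets at $\gamma=\lambda q$,
$$\mu:=\lambda\,\mathbb E\big[(\langle x^2\rangle-\langle x\rangle^2)^2\big],\qquad\beta:=\lambda\,\mathbb E\big[\langle x\rangle^2(\langle x^2\rangle-\langle x\rangle^2)\big],\qquad\alpha:=\lambda\big(\mathbb E[\langle x\rangle^4]-q^2\big).$$
We call $\Delta$ *regular* if $\mathcal A=\{q\}$ and $\mu<1$. The second condition says that $f_{\rm RS}''(q)>0$. All but countably many $\Delta$ are regular (Appendix A). Let $\iota=1$ if $P_0$ is symmetric and $q>0$, and $\iota=0$ otherwise. By *scalar moments* we mean the numbers $\mathbb E\prod_j\langle x^{k_j}\rangle_{\lambda q}$.

**Theorem 2 (RS formula to all orders).** *Let $\Delta$ be regular. There are numbers $c_1,c_2,\dots$ such that, for every $K$,*
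$$f_n(\Delta)=f_*+\sum_{k=1}^K\frac{c_k}{n^k}+\mathcal O(n^{-K-1}).\tag{5}$$
*The first coefficient is*
$$c_1=-\frac14\Big\{\ln(1-\mu)-2\ln(1-\mu+\beta)+\frac{4\beta+\alpha}{1-\mu}+\lambda\,\mathbb E\big[\langle x^2\rangle_{\lambda q}^2\big]\Big\}-\iota\ln2.\tag{6}$$
*For $k\ge2$, $c_k$ is the integral over $s\in[0,1]$ of a polynomial in $s$, $\lambda$, $(1-s\mu)^{-1}$, $(1-s\mu+s\beta)^{-1}$ and finitely many scalar moments. This polynomial is produced by the finite recursion of Section 3.3. The MMSE also has an expansion to all orders in $1/n$.*

**Remark 2 (Scope).** Apart from the convention for diagonal entries and the term $\ln2$, formula (6) is the correction found in [13]. The new part of Theorem 2 is the expansion beyond it. At a first order transition we obtain no term after $n^{-1/2}$. At a unique but degenerate minimiser, Theorem 1 gives $f_n-f_*=o(n^{-1/2})$, and we do not determine the exact order.

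### 2.2 The $(r,h)$–model

With independent Brownian motions $B_{ij}$ and $B_i$, consider the observations
$$Y_{ij}(r)=\frac{rS_iS_j}{\sqrt n}+B_{ij}(r),\qquad Y_i(h)=hS_i+B_i(h).$$
The posterior given these paths up to times $(r,h)$ has density $e^{H_{r,h}}/\mathcal Z_{r,h}$ with respect to $P_0^{\otimes n}$, where
$$H_{r,h}(\mathbf x):=\sum_{i\le j}\Big(\frac{Y_{ij}(r)x_ix_j}{\sqrt n}-\frac{rx_i^2x_j^2}{2n}\Big)+\sum_i\Big(Y_i(h)x_i-\frac{hx_i^2}2\Big).$$
The original model is $(r,h)=(\lambda,0)$.

Write $\mathbf x^0=\mathbf S$, and let $\mathbf x^1,\mathbf x^2,\dots$ be independent samples from the posterior, called replicas. Given the observations, $\mathbf x^0,\mathbf x^1,\dots$ are i.i.d. This is the Nishimori identity. Set
$$R(\mathbf x,\mathbf x'):=\frac1n\sum_ix_ix_i',\qquad D(\mathbf x,\mathbf x'):=\frac1n\sum_ix_i^2x_i'^2.$$
We abbreviate $R_{kl}=R(\mathbf x^k,\mathbf x^l)$, and likewise for other kernels. Then
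$$H_{r,h}(\mathbf x)=\xi(\mathbf x)+\mathcal C(\mathbf x,\mathbf S)-\tfrac12\mathcal C(\mathbf x,\mathbf x),\qquad\mathcal C=\frac{rn}2R^2+\frac r2D+hnR,\tag{7}$$
where $\xi$ is a centred Gaussian field with covariance $\mathcal C$, independent of $\mathbf S$.

Consider any model of the form $\xi(\mathbf x)+\mathcal C(\mathbf x,\mathbf S)-\frac12\mathcal C(\mathbf x,\mathbf x)$ whose covariance is affine in a parameter $t$, with derivative $\dot{\mathcal C}$. For bounded $F=F(\mathbf x^0,\dots,\mathbf x^k)$, Gaussian integration by parts gives
$$\frac d{dt}\mathbb E\ln\mathcal Z=\mathbb E\big\langle\dot{\mathcal C}_{01}-\tfrac12\dot{\mathcal C}_{12}\big\rangle,\tag{8}$$
$$\frac d{dt}\mathbb E\langle F\rangle=\mathbb E\Big\langle F\,\Big(\sum_{0\le l<l'\le k}\dot{\mathcal C}_{ll'}-k\sum_{l=0}^k\dot{\mathcal C}_{l,k+1}+\frac{k(k+1)}2\dot{\mathcal C}_{k+1,k+2}\Big)\Big\rangle.\tag{9}$$
The terms $\dot{\mathcal C}_{ll}$ cancel against the derivative of $-\frac12\mathcal C(\mathbf x,\mathbf x)$. These two formulas do not use the Nishimori identity. They remain valid when $\mathbf x$ is restricted to a set depending only on $\mathbf S$.

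Finally, uniformly for bounded $(r,h)$,
$$\mathbb P\big(|\ln\mathcal Z_{r,h}-\mathbb E\ln\mathcal Z_{r,h}|>u\big)\le Ce^{-cu^2/n}.\tag{10}$$
Indeed, Gaussian concentration applies given $\mathbf S$ because $\mathcal C(\mathbf x,\mathbf x)\le Cn$. McDiarmid's inequality applies in $\mathbf S$ because changing one $S_i$ changes (7) by at most $C$.

### 2.3 One interpolation path for each phase

For $q\in\mathcal A$ and $t\in[0,1]$, let $\langle-\rangle_{t;q}$ be the posterior average at $(r,h)=((1-t)\lambda,t\lambda q)$. Define
$$X(t,q):=\ln\mathcal Z_{(1-t)\lambda,\,t\lambda q}-\frac{t\lambda nq^2}4+nf_*,\qquad J^q:=n(R-q)^2+D\ge0.$$
Along this path $\dot{\mathcal C}=\frac\lambda2(nq^2-J^q)$. At its end,
$$X(1,q)=\sum_i\big(\ell_i(\lambda q)-\psi(\lambda q)\big),$$
where $\ell_i$ is the copy of $\ell$ built from $Y_i$. So (8) and the Nishimori identity give the usual sum rule
$$\mathbb EX(t,q)=\frac\lambda4\int_t^1dt'\;\mathbb E\langle J^q_{01}\rangle_{t';q}.\tag{11}$$

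The next estimate shows that this remainder is $o(\sqrt n)$ as soon as $t\gg n^{-1/2}$. It is proved in Section 4.

**Proposition 1 (Size of the remainder).** *For $q\in\mathcal A$ and $t\in(0,1]$, we have $0\le\mathbb EX(t,q)\le C(n/t)^{1/3}$.*

We also need to locate the overlap. The following lemma is proved in Section 5.

**Lemma 1 (Location of the overlap).** *Fix $\eta>0$. Each of the following events has probability at most $Ce^{-cn}$ under $\mathbb E\langle-\rangle$.*

1. *$\operatorname{dist}(|R_{01}|,\mathcal A)>\eta$, uniformly for $(r,h)$ in a neighbourhood of $(\lambda,0)$.*
2. *$|R_{01}-q|>\eta$, at a fixed time $t\in(0,1]$ on the path of $q\in\mathcal A$.*
3. *When $\mathcal A=\{q\}$: $\operatorname{dist}(R_{01},\mathcal S)>\eta$, uniformly in $t\in[0,1]$ on the path of $q$. Here $\mathcal S=\{q,-q\}$ if $\iota=1$, and $\mathcal S=\{q\}$ if $\iota=0$.*

We now follow several paths at once. Let $\mathcal K_t(q,q'):=\mathcal K(q,q')+\frac{t\lambda}2\min(q,q')^2$.

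**Proposition 2 (Joint fluctuations of the phases).** *Fix $q_1<\dots<q_d$ in $\mathcal A$ and $\theta\in\mathbb R^d$. Uniformly in $t\in(0,1]$,*
$$\Big|\mathbb E\exp\Big\{\frac{\mathrm i}{\sqrt n}\sum_j\theta_jX(t,q_j)\Big\}-\exp\Big\{-\frac12\sum_{j,k}\theta_j\theta_k\mathcal K_t(q_j,q_k)\Big\}\Big|\le\frac C{(t\sqrt n)^{1/3}}+o(1).$$

*Proof.* Let $\Psi_t$ be the random variable inside the expectation. The noise fields of paths $j$ and $k$ have cross-covariance (7), with $r=(1-t)\lambda$ and $h=t\lambda q_{j\wedge k}$. This is affine in $t$, so Gaussian integration by parts gives
$$\frac d{dt}\mathbb E\Psi_t=-\frac{\mathrm i\lambda}{4\sqrt n}\sum_j\theta_j\,\mathbb E\Big[\Psi_t\big\langle2J^{q_j}_{01}-J^{q_j}_{12}\big\rangle_{t;q_j}\Big]-\frac\lambda{4n}\sum_{j,k}\theta_j\theta_k\,\mathbb E\Big[\Psi_t\big\langle nq_{j\wedge k}^2-J^{q_{j\wedge k}}(\mathbf x,\mathbf x')\big\rangle_{j,k}\Big].$$
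In the last bracket, $\mathbf x$ and $\mathbf x'$ are drawn independently from the posteriors of paths $j$ and $k$.

Suppose $j\le k$. The observations of path $k$ contain those of path $j$. By the Bayes rule, $(\mathbf x,\mathbf x')$ therefore has the same law as $(\mathbf x,\mathbf S)$, and
$$\mathbb E\langle J^{q_j}(\mathbf x,\mathbf x')\rangle_{j,k}=\mathbb E\langle J_{01}^{q_j}\rangle_{t;q_j}.$$
Since $|\Psi_t|=1$ and $J^q\ge0$, we obtain
$$\Big|\frac d{dt}\mathbb E\Psi_t+\frac\lambda4\sum_{j,k}\theta_j\theta_kq_{j\wedge k}^2\,\mathbb E\Psi_t\Big|\le\frac C{\sqrt n}\sum_j\mathbb E\langle J_{01}^{q_j}\rangle_{t;q_j}.$$
By (11) and Proposition 1, the integral of the right side over $[t,1]$ is at most $C(t\sqrt n)^{-1/3}$. Hence, up to an error of this order,
$$\mathbb E\Psi_t=\exp\Big\{\frac{(1-t)\lambda}4\sum_{j,k}\theta_j\theta_kq_{j\wedge k}^2\Big\}\,\mathbb E\Psi_1.$$
The central limit theorem for i.i.d. vectors, applied to $\mathbb E\Psi_1$, finishes the proof. ∎

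**Lemma 2 (Non-degeneracy).** *The kernel $\mathcal K$ is positive semidefinite on $\mathcal A$, and (1) holds.*

*Proof.* Characteristic functions are bounded by one. Proposition 2 therefore shows that $\mathcal K_t$ is positive semidefinite for $t>0$. Letting $t\to0$ gives the first claim.

Fix $t\in(0,1)$ and put $r=(1-t)\lambda$. Define
$$\zeta:=\frac1{n\sqrt r}\sum_{i\le j}B_{ij}(r)S_iS_j.$$
This variable is centred and bounded in $L^4$, and $\mathbb E\zeta^2\to v^2/2$. Integration by parts and Lemma 1(2) give
$$\frac{\mathbb E[\zeta X(t,q)]}{\sqrt n}=\frac{\sqrt r}2\,\mathbb E\langle R_{01}^2\rangle_{t;q}+\mathcal O(n^{-1})\longrightarrow\frac{\sqrt r}2\,q^2.$$
The variable $T=(X(t,q)-X(t,q'))/\sqrt n$ is bounded in $L^2$, by (10) and Proposition 1. So $\zeta T$ is uniformly integrable. Apply the Cauchy–Schwarz inequality to a subsequential limit of $(\zeta,T)$. By Proposition 2 this gives
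$$\frac r4(q^2-q'^2)^2\le\frac{v^2}2\big(\mathcal K_t(q,q)-2\mathcal K_t(q,q')+\mathcal K_t(q',q')\big).$$
Letting $t\to0$ proves (1). ∎

### 2.4 The free energy in the scaling window

Proposition 2 gives no information for $t\lesssim n^{-1/2}$, where the phases compete. To study this region, define for $a\in\mathbb R$, $b\ge0$ and $n$ large
$$U_n(a,b):=\frac1{\sqrt n}\big(\ln\mathcal Z_{\lambda+a/\sqrt n,\;b/\sqrt n}+nf_*\big).$$
Each $U_n(a,b)$ is bounded in $L^2$. Its variance is bounded by (10). Its mean is bounded by Proposition 1 at $t=n^{-1/2}$, because the derivatives of $\mathbb E\ln\mathcal Z_{r,h}$ in $r$ and $h$ are $\mathcal O(n)$.

Call a Lipschitz function $U:\mathbb R\times[0,\infty)\to\mathbb R$ *admissible* if for each $(a,b)$ there is $q\in\mathcal A$ such that, for all $a'\in\mathbb R$ and $b'\ge0$,
$$U(a',b)\ge U(a,b)+\frac{q^2}4(a'-a),\qquad U(a,b')\ge U(a,b)+\frac q2(b'-b).\tag{12}$$

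**Lemma 3 (Scaling limits).** *Every subsequence has a further subsequence along which $U_n$ converges, in finite-dimensional distributions, to a random admissible function.*

*Proof.* Let $\hat q_{r,h}:=|\langle\mathbf x\rangle_{r,h}|^2/n$, and let $V_{r,h}$ be the posterior covariance matrix. Apply Itô's formula in the filtration of the observations, varying one parameter at a time:
$$\begin{aligned}\ln\mathcal Z_{r,h'}-\ln\mathcal Z_{r,h}&=\frac n2\int_h^{h'}\hat q_{r,u}\,du+N_1,\\ \ln\mathcal Z_{r',h}-\ln\mathcal Z_{r,h}&=\frac14\int_r^{r'}\langle nR_{12}^2+D_{12}\rangle_{u,h}\,du+N_2.\end{aligned}\tag{13}$$
Here $N_1,N_2$ are integrals against the innovation Brownian motions, with $\mathbb EN_1^2\le Cn(h'-h)$ and $\mathbb EN_2^2\le Cn(r'-r)$.

The martingale $h\mapsto\langle\mathbf x\rangle_{r,h}$ has diffusion matrix $V_{r,h}$. Hence $\partial_h\mathbb E\hat q_{r,h}=n^{-1}\mathbb E\|V_{r,h}\|_F^2$. Let $\epsilon$ be independent of everything else and uniform on $[0,n^{-3/4}]$. Since $0\le\hat q\le M^2$,
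$$\mathbb E\|V_{r,h+\epsilon}\|_F^2\le M^2n^{7/4}\qquad\text{for all }r,h.$$
For the rest of the proof we replace $h$ by $h+\epsilon$. By (13), this changes $U_n(a,b)$ by $o(1)$ in $L^1$.

The bound on $V$ has two consequences, both uniform in the parameters. First, with $\mathbf m=\langle\mathbf x\rangle$,
$$\mathbb E\langle(R_{12}-\hat q)^2\rangle=\mathbb E\big[\langle R_{12}^2\rangle-\hat q^2\big]=n^{-2}\,\mathbb E\big[\|V\|_F^2+2\mathbf m^\intercal V\mathbf m\big]\to0.\tag{14}$$
Second, let $\mathbf m'$ and $\hat q'$ correspond to parameters $r'\ge r$ and $h'\ge h$. Then $n(\hat q'-\hat q)\ge2\,\mathbf m\cdot(\mathbf m'-\mathbf m)$. By conditional Jensen,
$$\mathbb E\big[(\mathbf m\cdot(\mathbf m'-\mathbf m))^2\big]\le\mathbb E\big[(\mathbf m\cdot(\mathbf S-\mathbf m))^2\big]=\mathbb E[\mathbf m^\intercal V\mathbf m]=o(n^2).$$
Therefore
$$\mathbb E(\hat q-\hat q')_+\to0.\tag{15}$$

Let $\hat q_n(a,b)$ be the value of $\hat q$ at the point $(a,b)$ of the window. By (13)–(15), for fixed $a,a',b,b'$ the function $U_n$ satisfies (12) with $q=\hat q_n(a,b)$, up to errors that vanish in $L^1$. By Lemma 1(1), the Nishimori identity and (14), $\operatorname{dist}(\hat q_n(a,b),\mathcal A)\to0$ in probability.

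Extract a subsequence along which $(U_n,\hat q_n)$ converges in law jointly at all rational points. Almost surely the limit satisfies (12) at these points, with $q\in\mathcal A$. It is thus Lipschitz, and its continuous extension is admissible because $\mathcal A$ is compact. Finally, (13) gives
$$\mathbb E|U_n(a,b)-U_n(a',b')|\le C(|a-a'|+|b-b'|)+o(1),$$
which extends the convergence to all points. ∎

### 2.5 Adapting the path to the sample

The next lemma is deterministic. We will apply it to each realisation of a scaling limit.

**Lemma 4 (Selection of the best phase).** *If $U$ is admissible, there is an upper semicontinuous function $g:\mathcal A\to[-\infty,\infty)$ such that*
$$U(a,b)=\max_{q\in\mathcal A}\Big\{g(q)+\frac{aq^2}4+\frac{bq}2\Big\},\qquad g(q)=\lim_{L\to\infty}\Big\{U(-L,Lq)-\frac{Lq^2}4\Big\}.\tag{16}$$

*Proof.* By (12), $U$ is convex in $b$. At each interior point of differentiability its gradient is $(q^2/4,q/2)$ for some $q\in\mathcal A$. In particular $\partial_aU=(\partial_bU)^2$ almost everywhere. We first prove the Hopf–Lax formula
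$$U(a,b)=\max_{0\le m\le M^2}\Big\{U(a-T,b+Tm)-\frac{Tm^2}4\Big\},\qquad T>0.\tag{17}$$

Let $U^\delta$ be a mollification of $U$ at scale $\delta$, using only non-negative shifts of $b$. Put $e_\delta:=\partial_aU^\delta-(\partial_bU^\delta)^2$. Then $e_\delta\ge0$ by Jensen's inequality, and $e_\delta\to0$ in $L^1$ on bounded sets. Along a path $b(s)$ with velocity $m(s)$,
$$\frac d{ds}U^\delta(a-s,b(s))=\frac{m(s)^2}4-\Big(\partial_bU^\delta-\frac{m(s)}2\Big)^2-e_\delta.$$
Taking a constant velocity and letting $\delta\to0$ proves "$\ge$" in (17).

For the converse, choose the path adaptively:
$$m(s)=2\,\partial_bU^\delta(a-s,b(s))\in[0,M^2],\qquad b(0)=b+\epsilon.$$
The square vanishes. Applying Jensen's inequality to $\int_0^Tm(s)^2ds$ gives
$$U^\delta(a,b+\epsilon)\le\max_{0\le m\le M^2}\Big\{U^\delta(a-T,b+\epsilon+Tm)-\frac{Tm^2}4\Big\}+\int_0^Te_\delta(a-s,b(s))\,ds.$$
Since $U^\delta$ is convex in $b$, we have $\partial b(s)/\partial\epsilon\ge1$. The average of the last term over $\epsilon\in[0,\epsilon_0]$ is therefore at most $\epsilon_0^{-1}$ times the integral of $e_\delta$ over a bounded set. Let $\delta\to0$ and then $\epsilon_0\to0$. This proves (17).

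Fix $a_0$. By (12), $U(a_0,\cdot)$ is a supremum of affine functions $b\mapsto\kappa_j+bq_j/2$ with $q_j\in\mathcal A$. Insert this in (17) and maximise over $m$. For $a>a_0$ we find
$$U(a,b)=\sup_j\Big\{\kappa_j+\frac{(a-a_0)q_j^2}4+\frac{bq_j}2\Big\}.$$
As $a_0$ is arbitrary, $U$ is jointly convex. It is thus the supremum of its tangent planes at points of differentiability. This gives the first formula in (16), with
$$g(q):=\inf_{a,b}\Big\{U(a,b)-\frac{aq^2}4-\frac{bq}2\Big\}.$$
This function is upper semicontinuous and bounded above, so the maximum is attained. For the same reasons,
$$U(-L,Lq)-\frac{Lq^2}4=\max_{q'\in\mathcal A}\Big\{g(q')-\frac L4(q'-q)^2\Big\}$$
decreases to $g(q)$ as $L\to\infty$. ∎

### 2.6 Proof of Theorem 1

Lemma 2 gives the existence of $G$ and the bound (1). Let $U$ be a limit as in Lemma 3, and let $g$ be given by Lemma 4. For $t=L/(\lambda\sqrt n)$ we have the exact identity
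$$\frac{X(t,q)}{\sqrt n}=U_n(-L,Lq)-\frac{Lq^2}4.$$
In Proposition 2, let $n\to\infty$ along the subsequence, and then let $L\to\infty$. The error is $\mathcal O(L^{-1/3})$, so (16) shows that $(g(q))_{q\in\mathcal A}$ has the law of $G$.

Since $\mathcal A$ is countable, this determines the law of $U(a,0)=\max_q\{g(q)+aq^2/4\}$, whatever the subsequence. This proves (2). The $L^2$ bound on $U_n(a,0)$ then gives (3).

By (1), each of the countably many possible ties has probability zero, so the maximiser $q_a$ is unique. Consequently $a\mapsto\mathbb EU(a,0)$ is differentiable, with derivative $\mathbb E[q_a^2]/4$. On the other hand,
$$\frac d{da}\mathbb EU_n(a,0)=\frac1{2n^2}\sum_{i\le j}\mathbb E\big[\langle x_ix_j\rangle^2\big]=\frac14\big(v^2-\mathrm{MMSE}_n(\Delta_n)\big)+\mathcal O(n^{-1}).$$
The sum is non-decreasing in $a$, because posterior means are martingales in $r$. So $\mathbb EU_n(\cdot,0)$ is convex, and its derivative converges to that of its limit. This is (4). ∎

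## 3 The expansion to all orders

In this section $\Delta$ is regular and $\mathcal A=\{q\}$. We work on the path of $q$ and write $J=J^q$. All estimates are uniform in $t\in[0,1]$. A quantity is *negligible* if it is $\mathcal O(e^{-cn})$.

### 3.1 Removing the sign symmetry

If $\iota=1$, restrict the integration over $\mathbf x$ to the set $\{R(\mathbf x,\mathbf S)\ge0\}$, which has prior mass at least $1/2$. If $\iota=0$, make no restriction. Denote the resulting partition function and bracket by $\mathcal Z_t^+$ and $\langle-\rangle_t^+$. The following lemma is proved in Section 5.

**Lemma 5 (The restricted model).**

1. *For each $\eta>0$, the events $|R_{01}-q|>\eta$ and $|R_{12}-q|>\eta$ have negligible probability under $\mathbb E\langle-\rangle_t^+$.*
2. *If $\iota=1$, replacing the restriction by $\sum_{i<n}x_iS_i\ge0$ changes the law of any fixed number of replicas by a negligible amount in total variation.*
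3. *Up to negligible errors, $\mathbb E\ln\mathcal Z_0^+=-nf_n-\iota\ln2$ and $\mathbb E\ln\mathcal Z_1^+=n\psi(\lambda q)$.*

Together with (8), the last assertion gives
$$n(f_*-f_n)=\iota\ln2+\frac\lambda4\int_0^1dt\;\mathbb E\langle2J_{01}-J_{12}\rangle_t^++\mathcal O(e^{-cn}).\tag{18}$$
It remains to expand the integrand.

### 3.2 The cavity model and its linearisation

Let $p=\{k,l\}$ denote a pair of distinct replica indices, where the index $0$ is allowed. Put $s:=1-t$ and
$$e_p:=x_n^kx_n^l,\qquad Q_p:=\frac1n\sum_{i<n}x_i^kx_i^l-q,\qquad\text{so that}\qquad R_p-q=Q_p+\frac{e_p}n.$$
Let $\mathcal C^-$ be the part of the covariance (7) that involves only the first $n-1$ coordinates. Then (7) is the value at $u=1$ of
$$\mathcal C_p^-+\lambda qe_p+us\lambda\,e_p\Big(Q_p+\frac{e_p}n\Big).\tag{19}$$
This is also a covariance at $u=0$, and hence for all $u\in[0,1]$.

Write $\nu_u$ for $\mathbb E\langle-\rangle$ in the model with covariance (19). When $\iota=1$ we impose the restriction of Lemma 5(2). We use three facts.

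* The measure $\nu_1$ agrees with $\mathbb E\langle-\rangle_t^+$ up to negligible errors.
* Under $\nu_0$, the variables $(x_n^k)_{k\ge0}$ are independent of $(Q_p)$. They are the signal and the replicas of the scalar channel at $\gamma=\lambda q$. In particular $\nu_0(e_p)=q$.
* The $u$-derivative of (19) is bounded. By (9) and Grönwall's lemma, $\nu_u(F)\le C\nu_{u'}(F)$ for all $u,u'$ and every $F\ge0$ depending on a fixed number of replicas.

The scalar Nishimori identity gives
$$A(p,p'):=\lambda\,\nu_0\big((e_p-q)e_{p'}\big)=\alpha+\beta\,|p\cap p'|+\mu\,\mathbf 1\{p=p'\}.\tag{20}$$

Let $\mathcal V_k$ be the finite-dimensional space of arrays $y=(y_p)$ that are invariant under permutations of the indices larger than $k$. For such an array, $\sum_{p\subset\{0,\dots,N-1\}}y_p$ is a polynomial in $N$ for large $N$. Define $\sum^*_py_p$ as its value at $N=1$. Explicitly,
$$\sum\nolimits_p^*y_p=\sum_{0\le l<l'\le k}y_{ll'}-k\sum_{l=0}^ky_{l,k+1}+\frac{k(k+1)}2y_{k+1,k+2}.$$
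This is the combination appearing in (9), and it does not change if $k$ is increased. Define an operator on $\mathcal V_k$ by
$$(\mathsf Ay)_p:=\sum\nolimits^*_{p'}A(p,p')\,y_{p'}.$$

**Lemma 6 (Invertibility).** *For all $k$ and $s\in[0,1]$, the operator $I-s\mathsf A$ is invertible on $\mathcal V_k$. The entries of its inverse are polynomials in $s,\alpha,\beta,(1-s\mu)^{-1}$ and $(1-s\mu+s\beta)^{-1}$.*

*Proof.* Let $\tau(y):=\sum^*_py_p$ and $\rho_l(y):=\sum^*_p\mathbf 1\{l\in p\}y_p$. By (20),
$$(\mathsf Ay)_{ll'}=\mu y_{ll'}+\beta\big(\rho_l(y)+\rho_{l'}(y)\big)+\alpha\tau(y).\tag{21}$$
If all sums are ordinary sums over $N$ indices, then summing (21) gives
$$\rho_l(\mathsf Ay)=\big(\mu+(N-2)\beta\big)\rho_l(y)+\big(2\beta+(N-1)\alpha\big)\tau(y),$$
$$\tau(\mathsf Ay)=\Big(\mu+2(N-1)\beta+\frac{N(N-1)}2\alpha\Big)\tau(y).$$
These are polynomial identities in $N$. At $N=1$ they read
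$$\rho_l(\mathsf Ay)=(\mu-\beta)\rho_l(y)+2\beta\tau(y),\qquad\tau(\mathsf Ay)=\mu\tau(y).\tag{22}$$
Thus, from $(I-s\mathsf A)y$, one recovers first $\tau(y)$, then the $\rho_l(y)$, and then $y$. The only divisions are by $1-s\mu$ and $1-s\mu+s\beta$. Both are at least $1-\mu>0$. ∎

### 3.3 The recursion

For a monomial $F$ of degree $d$ in the variables $Q_p$, call $n^{-j}\nu_0(F)$ a *term* of degree $d$ and *weight* $d+2j$. Put
$$\delta_w:=\max_p\nu_0\big((|Q_p|+n^{-1/2})^w\big).$$
By Hölder's inequality, a term of weight at least $w$ is $\mathcal O(\delta_w)$. Negligible quantities are also $\mathcal O(\delta_w)$.

Let $P$ be a polynomial in $(Q_p)$, $(e_p)$ and $1/n$. By (9) and (19), each derivative of $\nu_u(P)$ in $u$ raises the weight by at least one. At $u=0$, the factors $e_p$ integrate out to scalar moments. Taylor's formula, with the Grönwall bound for the remainder, therefore gives for every $w$
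$$\nu_1(P)=\text{a finite linear combination of terms}+\mathcal O(\delta_w).\tag{23}$$
The coefficients are polynomials in $s$, $\lambda$ and scalar moments.

Now let $F$ be a monomial of degree $d-1$. The model $\mathbb E\langle-\rangle_t^+$ is invariant under permutations of the $n$ coordinates. Hence $\mathbb E\langle(R_p-e_p)F(R-q)\rangle_t^+=0$, that is,
$$\nu_1\Big(\Big(Q_p+\frac{e_p}n-(e_p-q)\Big)\,F\Big(Q+\frac en\Big)\Big)=\mathcal O(e^{-cn}).$$
Expand this by (23). The contribution of weight $d-1$ vanishes, since $\nu_0(e_p-q)=0$. There are three contributions of weight $d$:

* $y_p:=\nu_0(Q_pF)$;
* $-s(\mathsf Ay)_p$, from the first derivative in $u$;
* $-(\lambda n)^{-1}\sum_{p'}A(p,p')\,\nu_0(\partial F/\partial Q_{p'})$, from the shift by $e/n$.

We obtain, for every $w>d$,
$$\big((I-s\mathsf A)y\big)_p=\frac1{\lambda n}\sum_{p'}A(p,p')\,\nu_0\Big(\frac{\partial F}{\partial Q_{p'}}\Big)+\mathcal R_p+\mathcal O(\delta_w),\tag{24}$$
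where $\mathcal R_p$ is a linear combination of terms with weights between $d+1$ and $w-1$.

**Proposition 3 (Expansion of the overlap moments).** *For every $w$ we have $\delta_w=\mathcal O(n^{-w/2})$. Moreover, every term equals a polynomial in $1/n$ up to $\mathcal O(n^{-w/2})$. Its coefficients are polynomials in $s$, $\lambda$, $(1-s\mu)^{-1}$, $(1-s\mu+s\beta)^{-1}$ and scalar moments.*

*Proof.* Let $d\ge2$ be even. Apply (24) with $F=Q_p^{d-1}$ and $w=d+1$, and use Lemma 6. This gives
$$\delta_d\le C\big(n^{-1}\delta_{d-2}+\delta_{d+1}+n^{-d/2}\big).$$
Lemma 5 and the Grönwall bound give $\delta_{d+1}\le\eta\delta_d+\mathcal O(e^{-cn})$ for every fixed $\eta>0$. Choose $\eta<1/(2C)$. Induction from $\delta_0=1$ yields $\delta_d=\mathcal O(n^{-d/2})$. Odd $d$ follow by the Cauchy–Schwarz inequality.

Now fix $w$. Terms of weight at least $w$ can be discarded, and terms of degree zero are powers of $1/n$. Consider any other term. By (24), multiplied by a power of $1/n$, and by Lemma 6, it is a linear combination of terms of two kinds, up to $\mathcal O(n^{-w/2})$. The first kind has larger weight. The second has the same weight and smaller degree. Repeated substitution therefore stops after finitely many steps and gives the stated polynomial. ∎

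### 3.4 Proof of Theorem 2

By symmetry between the coordinates,
$$\mathbb E\langle J_p\rangle_t^+=n\,\nu_1\big((Q_p+e_p/n)^2\big)+\nu_1(e_p^2)+\mathcal O(e^{-cn}).$$
By (23) and Proposition 3, this is bounded and has an expansion to all orders in $1/n$, uniformly in $t$. Integrating in (18) proves (5), with coefficients of the stated form.

For the MMSE, use $\mathrm{MMSE}_n=\mathbb E[(|\mathbf S|^2/n)^2]-\mathbb E\langle R_{01}^2\rangle_{0;q}$. If $\iota=1$, the posterior at $t=0$ is invariant under $\mathbf x\mapsto-\mathbf x$, and the event $R_{01}=0$ is negligible. So the restriction changes $\mathbb E\langle R_{01}^2\rangle$ negligibly. In both cases, (23) and Proposition 3 give the expansion.

It remains to compute $c_1$. Let $\mathbf 1_p$ be the indicator array of the pair $p$. Equation (24) with $F=Q_p$ gives
$$\lambda n\,\nu_0(Q_p^2)=\big((I-s\mathsf A)^{-1}\mathsf A\mathbf 1_p\big)_p+\mathcal O(n^{-1/2}).$$
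For $y=(I-s\mathsf A)^{-1}\mathbf 1_p$ and $l\in p$, equations (21) and (22) give
$$\tau(y)=\frac1{1-s\mu},\qquad\rho_l(y)=\frac2{1-s\mu}-\frac1{1-s\mu+s\beta},\qquad y_p=\frac{1+2s\beta\rho_l(y)+s\alpha\tau(y)}{1-s\mu}.$$
The required entry is $(y_p-1)/s$. Hence, for every pair $p$,
$$\lambda\,\mathbb E\langle J_p\rangle_t^+\longrightarrow\frac{4\beta+\alpha}{(1-s\mu)^2}+\frac{2(\mu-\beta)}{1-s\mu+s\beta}-\frac\mu{1-s\mu}+\lambda\,\mathbb E\big[\langle x^2\rangle_{\lambda q}^2\big].$$
Integrating over $s$ in (18) gives (6). ∎

## 4 Comparison with a Brownian mean-field

We now prove Proposition 1. As in [8], we decompose the partition function according to the overlap with the signal. Bounding the pieces separately would lose a term of order $\sqrt n$, which is the order we want to compute. We therefore compare all the pieces at once.

For $m\in\mathbb R$ put $\gamma_m:=h+r|m|$ and
$$\ell_i^m:=\ln\int P_0(dx)\exp\Big\{x\big[Y_i(h)+\operatorname{sgn}(m)\big(Y_i(\gamma_m)-Y_i(h)\big)\big]-\frac{\gamma_mx^2}2\Big\}.$$
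For $m\ge0$ this is $\ell_i(h+rm)$. For either sign, $e^{\ell_i^m}$ is a probability density with respect to Wiener measure on $[0,\gamma_m]$. The true density of $Y_i$ is $e^{\ell_i^{|m|}}$. Hence
$$\mathbb E\exp\big(\ell_i^m-\ell_i^{|m|}\big)=1.\tag{25}$$

Let $\mathcal G:=n^{-1/2}\mathbb Z\cap[-M^2-1,M^2+1]$. For $m\in\mathcal G$ define
$$\widetilde{\mathcal Z}(m):=\int P_0^{\otimes n}(d\mathbf x)\exp\Big\{\xi(\mathbf x)-\frac12\mathcal C(\mathbf x,\mathbf x)+(h+rm)\,\mathbf x\cdot\mathbf S-\frac{rnm^2}2\Big\}.$$
We have $R^2=2mR-m^2+(R-m)^2$. So (7) gives, for bounded $(r,h)$,
$$\int_{|R(\mathbf x,\mathbf S)-m|\le n^{-1/2}}P_0^{\otimes n}(d\mathbf x)\,e^{H_{r,h}(\mathbf x)}\le C\,\widetilde{\mathcal Z}(m).\tag{26}$$

**Lemma 7 (Comparison).** *For every non-empty $I\subset\mathcal G$,*
$$\mathbb E\ln\sum_{m\in I}\widetilde{\mathcal Z}(m)\le\mathbb E\ln\sum_{m\in I}\exp\Big\{\sum_i\ell_i^m-\frac{rnm^2}4\Big\}.$$

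*Proof.* Condition on $\mathbf S$, and let $B'$ be a further independent Brownian motion. Consider two Gaussian fields indexed by $(\mathbf x,m)$:
$$\xi_0:=\xi(\mathbf x)+\sqrt{rn/2}\,B'(m^2),\qquad\xi_1:=\sum_ix_i\big[B_i(h)+\operatorname{sgn}(m)\big(B_i(\gamma_m)-B_i(h)\big)\big].$$
Put $\kappa:=\operatorname{sgn}(mm')\min(|m|,|m'|)$. The two covariances are $\mathcal C+rn\kappa^2/2$ and $hnR+rn\kappa R$. Their difference is
$$\frac{rn}2(R-\kappa)^2+\frac r2D\ge0.$$
For any finite measure $\Lambda$, it follows that
$$\mathbb E\ln\int e^{\xi_0-\frac12\operatorname{Var}\xi_0}\,d\Lambda\le\mathbb E\ln\int e^{\xi_1-\frac12\operatorname{Var}\xi_1}\,d\Lambda.$$
This is Kahane's inequality [19]. It holds because the derivative along the linear interpolation of the covariances is $-\frac12\mathbb E\langle\dot{\mathcal C}_{12}\rangle\ge0$, as in (8).

Take $d\Lambda=e^{(h+rm)\mathbf x\cdot\mathbf S-rnm^2/4}P_0^{\otimes n}(d\mathbf x)$, with counting measure on $I$. The right side is then the one in the lemma. The left side is
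$$\mathbb E\ln\sum_{m\in I}\widetilde{\mathcal Z}(m)\,e^{\sqrt{rn/2}\,B'(m^2)},$$
which is at least $\mathbb E\ln\sum_{m\in I}\widetilde{\mathcal Z}(m)$ by Jensen's inequality in $B'$. ∎

#### Proof of Proposition 1

The lower bound follows from (11). For the upper bound, use (26) and Lemma 7 with $I=\mathcal G$. On the right side of the lemma, factor out the largest summand with $m\ge0$. What remains is at most $\sum_{m\in\mathcal G}\exp\sum_i(\ell_i^m-\ell_i^{|m|})$, which has expectation $|\mathcal G|$ by (25). Jensen's inequality gives, for $n\ge2$,
$$\mathbb E\ln\mathcal Z_{r,h}\le\mathbb E\max_{0\le m\le M^2+1}\Big\{\sum_i\ell_i(h+rm)-\frac{rnm^2}4\Big\}+C\ln n.$$

Take $(r,h)=((1-t)\lambda,t\lambda q)$ and set $u=tq+(1-t)m$. Then
$$\psi(h+rm)-\frac{rm^2}4-\frac{t\lambda q^2}4=-f_{\rm RS}(u)-\frac\lambda4t(1-t)(m-q)^2.\tag{27}$$
This is at most $-f_*-\lambda t(u-q)^2/4$. Let $\Xi(u)$ be the sum $\sum_i(\ell_i(\lambda u)-\ell_i(\lambda q))$ minus its mean. We obtain
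$$\mathbb EX(t,q)\le\mathbb E\max_{0\le u\le M^2+1}\Big\{\Xi(u)-\frac{\lambda nt}4(u-q)^2\Big\}+C\ln n.$$

By Itô's formula,
$$d\ell=\langle x\rangle_\gamma\,dB+\big(S\langle x\rangle_\gamma-\tfrac12\langle x\rangle_\gamma^2\big)d\gamma.$$
The increments of $\Xi$ thus have two parts. One is a martingale whose bracket grows at rate at most $Cn$. The other is the integral of a sum of $n$ bounded, centred, independent variables. Doob's inequality and the Cauchy–Schwarz inequality give
$$\mathbb E[\Xi_*(\delta)^2]\le Cn\delta,\qquad\Xi_*(\delta):=\max\big\{|\Xi(u)|:|u-q|\le\delta,\ 0\le u\le M^2+1\big\}.$$

Split the range of $u$ into $|u-q|\le\delta$ and the shells $2^{j-1}\delta<|u-q|\le2^j\delta$. Using $(y-z)_+\le y^2/z$ on each shell, we bound the expected maximum by
$$C\sqrt{n\delta}+C\sum_{j\ge1}\frac{n2^j\delta}{nt\,4^j\delta^2}\le C\sqrt{n\delta}+\frac C{t\delta}.$$
The choice $\delta=(nt^2)^{-1/3}$ gives $C(n/t)^{1/3}$, which also absorbs $C\ln n$. ∎

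## 5 Exponential localisation of overlaps

#### Proof of Lemma 1

Define
$$\Phi_{r,h}(m):=\mathbb E\ell_1^m-\frac{rm^2}4,\qquad\Phi_{r,h}^*:=\max_{0\le m\le M^2}\Phi_{r,h}(m).$$
Both are continuous in all their variables. For $m\ge0$, apply (8) and the Nishimori identity along the path $((1-t)r,h+trm)$. The derivative of $\mathbb E\ln\mathcal Z$ is at most $rnm^2/4$. This gives the bound of [4],
$$\mathbb E\ln\mathcal Z_{r,h}\ge n\Phi_{r,h}^*.$$
On the other hand, Lemma 7 with $I=\{m\}$ gives $\mathbb E\ln\widetilde{\mathcal Z}(m)\le n\Phi_{r,h}(m)$.

The bound (10) holds for $\ln\widetilde{\mathcal Z}(m)$, with the same proof. Combining these facts with (26) and a union bound over $\mathcal G$, we get for every $\eta'>0$
$$\mathbb E\big\langle\mathbf 1\{\Phi_{r,h}(R_{01})\le\Phi_{r,h}^*-\eta'\}\big\rangle_{r,h}\le Ce^{-cn},\tag{28}$$
uniformly for bounded $(r,h)$.

We next identify the maximisers of $\Phi_{r,h}$. For $r,m>0$, the difference $\Phi_{r,h}(m)-\Phi_{r,h}(-m)$ is the relative entropy between the path laws with densities $e^{\ell^m}$ and $e^{\ell^{-m}}$. If $h>0$ these laws differ, since they give opposite non-zero means to $Y(h)(Y(\gamma_m)-Y(h))$. If $h=0$ they agree only when $P_0$ is symmetric. Consequently:

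* At $(\lambda,0)$, the set of maximisers is $\mathcal A\cup(-\mathcal A)$ if $P_0$ is symmetric, and $\mathcal A$ otherwise.
* On the path of $q$ with $0<t<1$, the only maximiser is $q$, by (27).

By compactness and continuity, (28) now gives assertion 1 and assertion 2 for $t<1$. It also gives assertion 3 uniformly on $[0,1-\delta]$, for any $\delta>0$.

At $t=1$, the products $x_iS_i$ are i.i.d. under $\mathbb E\langle-\rangle$, bounded, and of mean $q$. By Hoeffding's inequality, the event $|R_{01}-q|>\eta$ has probability at most $2e^{-cn}$. By (9) and Grönwall's lemma, its probability at time $t$ is at most $2e^{-cn+Cn(1-t)}$. This covers $[1-\delta,1]$ for small $\delta$. ∎

#### Proof of Lemma 5

If $\iota=0$, everything follows from Lemma 1(3) and the Nishimori identity. Suppose $\iota=1$. We may take $\eta\le q/10$. Fix an integer $N\ge10M^2/q$.

Probabilities below refer to the unrestricted model, in which $\mathbf x^0,\mathbf x^1,\dots$ are i.i.d. given the observations. By Lemma 1(3), outside a negligible event all overlaps between a fixed number of distinct replicas lie within $\eta$ of $\pm q$.

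*Signs of overlaps are consistent.* Let
$$\omega:=\mathbb P(R_{01}\ge0,\ R_{02}\ge0,\ R_{12}<0).$$
Take three groups of $N$ replicas. Apply Jensen's inequality once for each group and once for the observations. With probability at least $\omega^{N^3}$, every triple with one replica from each group has the above sign pattern.

Suppose that this happens and that all overlaps are within $\eta$ of $\pm q$. Then the group means $\mathbf m_0,\mathbf m_1,\mathbf m_2$ satisfy
$$\frac1n|\mathbf m_0-\mathbf m_1-\mathbf m_2|^2\le3\Big(q+\eta+\frac{M^2}N\Big)-6(q-\eta)<0,$$
which is impossible. So $\omega^{N^3}$ is negligible, and hence so is $\omega$.

*The restriction keeps enough mass.* Let $\pi(\mathbf x)$ be the posterior mass of $\{\mathbf x':R(\mathbf x,\mathbf x')\ge0\}$. For $z>0$, Jensen's inequality gives
$$\mathbb P(\pi(\mathbf S)\le z)^N\le\mathbb P\big(\pi(\mathbf x^k)\le z\text{ for }1\le k\le N\big)\le N^2z+\mathbb P\big(R_{kl}<0\text{ for }1\le k<l\le N\big).$$
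The last probability is negligible. Indeed, if all these overlaps were at most $-q+\eta$, the mean of the $N$ replicas would have negative squared norm. Thus $\mathbb P(\pi(\mathbf S)\le e^{-c'n})$ is negligible for every $c'>0$.

*Conclusion.* The restricted posterior has density at most $1/\pi(\mathbf S)$ with respect to the unrestricted one. Taking $c'$ small, we see that a negligible event involving finitely many replicas stays negligible after restriction. Assertion 1 then follows from Lemma 1(3) and the bound on $\omega$.

The two restrictions in assertion 2 differ only where $|R_{01}|\le M^2/n$. The total variation distance between the corresponding posteriors is at most
$$\min\Big\{1,\ \frac{\langle\mathbf 1\{|R_{01}|\le M^2/n\}\rangle}{\pi(\mathbf S)}\Big\},$$
and its expectation is negligible.

For assertion 3, note that $\mathcal Z_t^+$ is $\pi(\mathbf S)$ times the unrestricted partition function. At $t=0$, symmetry gives $\pi(\mathbf S)=\frac12(1+\langle\mathbf 1\{R_{01}=0\}\rangle)$, which yields the first formula. At $t=1$, $\mathbb E[1-\pi(\mathbf S)]$ is negligible by Lemma 1(2). Moreover,
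$$0\le-\ln\pi(\mathbf S)\le\ln2+2\max_{\mathbf x\in[-M,M]^n}|H_{0,\lambda q}(\mathbf x)|,$$
and the right side is $\mathcal O(n)$ in $L^2$. Splitting according to whether $\pi(\mathbf S)\ge1/2$ shows that $\mathbb E\ln\pi(\mathbf S)$ is negligible. ∎

## Appendix A: Minimisers of the potential

For bounded $P_0$, the function $\psi$ is twice continuously differentiable on $[0,\infty)$ and real analytic on $(0,\infty)$. Its derivatives are [20]
$$2\psi'(\gamma)=\mathbb E\big[\langle x\rangle_\gamma^2\big]\le M^2,\qquad2\psi''(\gamma)=\mathbb E\big[(\langle x^2\rangle_\gamma-\langle x\rangle_\gamma^2)^2\big].$$
Thus $f_{\rm RS}'(m)=\frac\lambda2(m-2\psi'(\lambda m))$. Since $f_{\rm RS}'(0)\le0$, every minimiser is a stationary point, even at $m=0$. It satisfies $q=2\psi'(\lambda q)\le M^2$ and $f_{\rm RS}''(q)=\frac\lambda2(1-\mu)\ge0$. The potential is analytic and non-constant on $(0,\infty)$, so the compact set $\mathcal A$ is at most countable.

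We finally count the noise levels that are not regular. The function
$$\Delta\mapsto-f_*=\max_{\gamma\ge0}\{\psi(\gamma)-\Delta\gamma^2/4\}$$
is convex, and it has a corner whenever the maximiser is not unique. This happens for at most countably many $\Delta$.

Suppose next that $\mathcal A=\{q\}$ and $\mu=1$. If $q=0$, then $\Delta=v^2$. If $q>0$, then $\gamma=\lambda q$ satisfies $\Delta=2\psi'(\gamma)/\gamma=2\psi''(\gamma)$. So $\Delta$ is a critical value of $2\psi'(\gamma)/\gamma$. This function is analytic and positive on $(0,\infty)$, and it tends to zero at infinity. It is therefore non-constant and has at most countably many critical values.
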